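# Photon Flux Limits for Realizing Singular Perturbation Approximations of Linear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating the fast modes of a linear quantum system can leave a non-passive static Bogoliubov component, which emits an infinite photon flux. We determine how much flux a stable, physically realizable linear system must emit in order to reproduce a stable reduced model of this kind, to accuracy $\delta$, on a fixed frequency band. If no fields are added, the least flux is of order $1/\delta$. We find the exact constant when the reduced state matrix is non-derogatory. If one vacuum noise is added, and $\delta$ also bounds the added noise power, the least flux is of order $\log(1/\delta)$. We find the exact constant when there is at least one such noise per squeezed channel.

## I. Introduction

Models used in coherent quantum control are routinely simplified by discarding modes that are much faster than the signals of interest. If a simplified model is to be built, it matters whether it still describes a collection of oscillators coupled to quantum fields. This property is called physical realizability [2]–[4].

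Singular perturbation of passive systems was treated in [5]. Vuglar and Petersen [1] allowed both annihilation and creation operators. They showed that singularly perturbing the Hamiltonian and the coupling gives an approximate system consisting of a physically realizable factor and a static Bogoliubov component. Unless that component is passive, it squeezes every frequency equally, so it emits infinitely many photons per second and has no unitary implementation [7]. It is, however, a limit of degenerate parametric amplifiers whose bandwidth tends to infinity [6], and this limit has been used for amplifier synthesis [8].

Only a bounded band of frequencies is ever used, and every emitted photon must be supplied by a pump. We therefore ask for the least photon flux with which the approximate system of [1] can be reproduced on a given band to accuracy $\delta$. We assume that the approximate system is stable and that its static component is not passive. We minimize over all stable physically realizable linear systems, with any number of oscillators.

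Three results are obtained. First, flux multiplied by total group delay is at least $(\sum_j\sinh r_j)^2$, where the $r_j$ are the squeezing parameters of the DC gain, and this bound is attained. Second, without additional fields the least flux is of order $1/\delta$, so the singular perturbation limit has the optimal order. Third, one additional vacuum noise lowers the least flux to order $\log(1/\delta)$, when the added noise power is also held below $\delta$. The exact constant is found in the second case for a non-derogatory state matrix, and in the third case when there is one noise per squeezed channel.

Known limits on linear quantum devices concern other quantities, such as added noise at one frequency [8], [9], intracavity squeezing [10], and feedback sensitivity [11]. Additional noises have been used to make a given system realizable [2], [12], whereas here they are used to save photons. The closest classical problem is that of Krein and Nudel'man [15], who minimized the $H^2$ norm of a causal transfer function approximating given data on a band. Sharp rates for that problem appear in [16]. It has no commutation constraint, and this constraint is the source of both the $1/\delta$ law and our constant in the logarithmic law. To our knowledge, the quantum problem has not been considered before.

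Section II gives the model and formulates the problem. Section III contains the three results and their proofs. Section IV applies them to the optical example of [1], and Section V concludes.

## II. Quantum System Model

We write $X^\#$ for the entrywise conjugate, $X^\dagger=X^{\#T}$, and $\Gamma^\sim(s)=\Gamma(-s^*)^\dagger$. Let

$$
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad
\mathbb J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad
\Delta(X_1,X_2)=\begin{bmatrix}X_1&X_2\\X_2^\#&X_1^\#\end{bmatrix}.
$$

The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For transfer functions, $\|T\|_2^2=\frac1{2\pi}\int\|T(i\omega)\|_F^2\,d\omega$ and $\|T\|_\infty=\sup_\omega\|T(i\omega)\|$.

**Definition 1** (see [1], [3]). A linear quantum system with transfer function $\Gamma(s)=K+H(sI-F)^{-1}G$ is *physically realizable* if, in suitable state coordinates,

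$$
F=-iJM-\tfrac12JN^\dagger JN,\quad G=-JN^\dagger JK,\quad H=N,\quad K=\Delta(S,0), \tag{1}
$$

where $M=M^\dagger=\Delta(M_1,M_2)$, $N=\Delta(N_1,N_2)$ and $S$ is unitary. It is *stable* if $F$ is Hurwitz.

Conjugation by the unitary matrices $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right]$ gives the *quadrature form*. In this form the system matrices are real and $J$ becomes $i\mathbb J$.

**Lemma 1** (see [3], [4]). *Let $\Gamma$ be a square proper rational matrix with real quadrature form and all poles in the open left half-plane. Then $\Gamma$ has a minimal realization of the form (1) if and only if $\Gamma J\Gamma^\sim=J$ and $\Gamma(\infty)=\Delta(S,0)$ with $S$ unitary.*

Let $\Gamma_2$ denote the upper right block of $\Gamma$, which maps creation inputs to annihilation outputs. With vacuum inputs, a stable system emits, in steady state, $\|\Gamma_2\|_2^2$ photons per unit time. This is its *photon flux*. The flux in output $j$ is the squared norm of row $j$ of $\Gamma_2$.

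Let $D(s)=\det(sI-F)=\prod_k(s+\lambda_k)$, a real polynomial of even degree. Since $F+JN^\dagger JN=-JF^\dagger J$, we have $\det\Gamma(s)=D(-s)/D(s)$. Hence $\det\Gamma(i\omega)=e^{-i\theta(\omega)}$ for the odd function

$$
\theta=\sum_k\theta_{\lambda_k},\qquad \theta_\lambda(\omega)=2\arg(\lambda+i\omega),\qquad \theta_\lambda'(\omega)=\frac{2\operatorname{Re}\lambda}{|\lambda+i\omega|^2}>0. \tag{2}
$$

The derivative $\theta'$ is the *total group delay*, that is, the trace of the Wigner–Smith matrix [19].

A *Bogoliubov matrix* is a matrix $B=\Delta(B_1,B_2)$ with $BJB^\dagger=J$. It has determinant one. By the Shale decomposition [6], it equals $\Delta(\cosh R,\sinh R)$ up to passive unitary factors on each side, where $R=\operatorname{diag}(r_1,\dots,r_m)\ge0$. The $r_j$ are its *squeezing parameters*, and we put

$$
\sigma=\sum_j\sinh r_j=\|B_2\|_* .
$$

By [1, Theorem 3], the approximate system has transfer function

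$$
\Phi_0(s)=\Psi(s)B, \tag{3}
$$

where $B$ is a Bogoliubov matrix and $\Psi$ is physically realizable with $m$ fields and $\Psi(\infty)=I$. Our target is any system of the form (3). **We assume throughout that $\sigma>0$ and that the state matrix $F_0$ of $\Psi$ is Hurwitz.** Write

$$
D_0(s)=\det(sI-F_0)=\prod_{k=1}^d(s+\lambda_k^0),
$$

and let $\theta_0$ be the corresponding phase (2). The static case $d=0$ is allowed. Fix a band $|\omega|\le\Omega$.

**Definition 2.** Consider a stable physically realizable system with $m+\nu$ fields, whose last $\nu$ inputs are vacuum noises and whose last $\nu$ outputs are discarded. Let $X$ and $Z$ be its transfer functions to the first $m$ outputs from the first $m$ inputs and from the noises, respectively. The system is a *$\delta$-approximation* if

$$
\|\Phi_0^{-1}X-I\|\le\delta,\qquad \|\Phi_0^{-1}Z\|^2\le\delta \qquad (s=i\omega,\ |\omega|\le\Omega).
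$$

Let $P_\nu(\delta)$ be the infimum, over all $\delta$-approximations with $\nu$ noises, of the flux in the first $m$ outputs.

The two conditions bound the relative gain error and the added noise power referred to the input. Passive changes of input and output basis affect neither these conditions nor the flux. We may therefore take $B=\operatorname{diag}(e^R,e^{-R})$ in quadrature form.

## III. Main Results

### A. Photon Flux and Group Delay

**Theorem 1.** *A stable physically realizable system with total photon flux $P$ satisfies*

$$
P\,\theta'(\omega)\ge\|\Gamma_2(i\omega)\|_*^2\qquad\text{for all real }\omega. \tag{4}
$$

*In particular, $\Gamma(0)=B$ implies $P\,\theta'(0)\ge\sigma^2$. For each $\tau>0$ there is such a system $B_\tau$ with $B_\tau(0)=B$, delay $\theta'(0)=\tau$ and flux $\sigma^2/\tau$.*

The proof uses the standard Takenaka–Malmquist expansion; see [17].

**Lemma 2.** *Let $T(s)=C(sI-F)^{-1}G$ with $F$ Hurwitz, and list the eigenvalues of $F$ in any order. There are a sublist $-\lambda_1,-\lambda_2,\dots$, columns $c_k$ and unit rows $\xi_k$ such that*

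$$
T=\sum_kc_ke_k,\qquad \sum_k|c_k|^2=\|T\|_2^2,\qquad e_k=\frac{\sqrt{2\operatorname{Re}\lambda_k}}{s+\lambda_k}\,\xi_kU_{k-1},
$$

*where $U_0=I$ and $U_k=\big(I-\frac{2\operatorname{Re}\lambda_k}{s+\lambda_k}\xi_k^\dagger\xi_k\big)U_{k-1}$. Each $U_k(i\omega)$ is unitary, $\|e_k\|_2=1$, and $\|\frac{d}{d\omega}U_k(i\omega)\|\le\sum_{l\le k}\theta'_{\lambda_l}(\omega)$.*

*Proof.* Pass to the controllable part. Choose coordinates in which the controllability Gramian is $I$ and $F$ is lower triangular, with its diagonal in the given order. Since $F+F^\dagger+GG^\dagger=0$, the rows of $G$ have the form $g_k=\sqrt{2\operatorname{Re}\lambda_k}\,\xi_k$, and $F_{kl}=-g_kg_l^\dagger$ for $l<k$.

The rows $e_k$ of $(sI-F)^{-1}G$ are orthonormal and satisfy $(s+\lambda_k)e_k=g_k(I-\sum_{l<k}g_l^\dagger e_l)$. By induction, the bracket equals $U_{k-1}$. Take the $c_k$ to be the columns of $C$. Finally, the $k$th factor in the product $U_k$ acts as $(s-\lambda_k^*)/(s+\lambda_k)$ in one fixed direction and as the identity on its orthogonal complement. This gives the remaining claims. ∎

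*Proof of Theorem 1.* Apply Lemma 2 to $\Gamma_2$, which is strictly proper. Since $|e_k(i\omega)|^2=\theta'_{\lambda_k}(\omega)$,

$$
\|\Gamma_2(i\omega)\|_*\le\sum_k|c_k|\,|e_k(i\omega)|\le\sqrt{P\,\theta'(\omega)} .
$$

For attainment, consider the degenerate parametric amplifier with quadrature form

$$
\operatorname{diag}\Big(\frac{e^ra-s}{a+s},\ \frac{a-s}{e^ra+s}\Big),\qquad a>0.
$$

Its DC gain is $\operatorname{diag}(e^r,e^{-r})$, its delay at zero is $2(1+e^{-r})/a$, and

$$
\Gamma_2(s)=\frac{(e^{2r}-1)a^2}{2(s+a)(s+e^ra)},\qquad \|\Gamma_2\|_2^2=\frac{a\sinh^2r}{2(1+e^{-r})}.
$$

Its flux–delay product is thus $\sinh^2r$. Put one such amplifier, with delay $\tau\sinh r_j/\sigma$, in each channel with $r_j>0$. The delays sum to $\tau$ and the fluxes sum to $\sigma^2/\tau$. ∎

Note that this family satisfies $B_\tau(s)=B_{\tau'}(\tau s/\tau')$, so it is singularly perturbed with parameter $\tau$.

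### B. Approximation without Additional Noises

Using the principal square root, define

$$
E=\Omega\prod_{k=1}^d\frac{\Omega^2}{\big|\lambda_k^0+\sqrt{(\lambda_k^0)^2+\Omega^2}\,\big|^2}\ \le\ \Omega .
$$

**Theorem 2.** *The least flux without additional noises satisfies*

$$
\frac{\sigma^2E}{2m}\le\liminf_{\delta\to0}\delta P_0(\delta)\le\limsup_{\delta\to0}\delta P_0(\delta)\le\frac{\sigma^2\Omega}{2m}.
$$

*If $d=0$, or if $F_0$ is non-derogatory (for example, if its eigenvalues are distinct), then*

$$
\lim_{\delta\to0}\delta P_0(\delta)=\frac{\sigma^2E}{2m}.
$$

**Remark 1.** The singularly perturbed system of [1] differs from $\Phi_0$ by $O(\varepsilon)$ on the band. If it is stable, its flux is therefore at least a constant multiple of $1/\varepsilon$. Theorem 2 shows that no design on the same fields improves this order. The factor $E/\Omega$ measures how much of the fast delay can be concealed by retuning the slow poles.

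Two further lemmas are needed. Put $W(\omega)=D_0(i\omega)D_0(-i\omega)$. This polynomial is monic and even, has degree $2d$, and is positive on the real line. The first lemma is the classical Chebyshev–Markov construction; see [18].

**Lemma 3.** *There is an odd real polynomial $p$ of degree less than $2d$ such that $\eta(\omega)=\omega+p(\omega)/W(\omega)$ satisfies $|\eta|\le E$ on the band. Moreover, $\eta$ takes the values $\pm E$ alternately at points $-\Omega=y_0<\dots<y_{2d+1}=\Omega$.*

*Proof.* Write $\omega=\frac\Omega2(w+w^{-1})$, and let $w_k$ be the preimage of $i\lambda_k^0$ in the unit disc. Then $\prod_k|w_k|^2=E/\Omega$. The function

$$
b(w)=w\prod_k\frac{w^2-w_k^2}{1-w_k^2w^2}
$$

is a real odd Blaschke product of degree $2d+1$. It satisfies $b(1/w)=1/b(w)$, $b(1)=1$ and $b'(0)=E/\Omega$. Hence $\eta=\frac E2(b+1/b)$ is a real odd rational function of $\omega$ with denominator $W$, and $\eta\sim\omega$ at infinity. On the band $\eta=E\cos\arg b$, and $\arg b$ increases by $(2d+1)\pi$ along the upper semicircle. ∎

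The second lemma shows that any traceless first order error can be removed at negligible cost. For a matrix function $A$ on the band, put $A^\star(\omega)=\Sigma A(-\omega)^\#\Sigma$.

**Lemma 4.** *Let $A=A^\star$ be continuous and Hermitian on the band, with $\operatorname{tr}(AJ)=0$, and let $\epsilon>0$. There are stable physically realizable systems $C_\tau$, $\tau>0$, such that*

$$
C_\tau(i\omega)=I+i\tau\tilde A(\omega)J+O(\tau^2),\qquad \|\tilde A(\omega)-A(\omega)\|\le\epsilon
$$

*uniformly on the band. Moreover, $\|C_\tau\|_\infty=O(1)$ and $\|C_\tau-I\|_2=O(\sqrt\tau)$ as $\tau\to0$.*

*Proof.* Choose a real $\omega_0$ with $|\omega_0|>\Omega$, and $v\in\mathbb C^{2m}$ with $\gamma=v^\dagger Jv>0$. In (1), take one oscillator with $M=\omega_0I$, $N=\sqrt\tau\,[v,\ \Sigma v^\#]$ and $S=I$. Then $N^\dagger JN=\tau\gamma J$, so the system is stable, with transfer function

$$
I-\tau\Big[\frac{vv^\dagger}{s+i\omega_0+\tau\gamma/2}-\frac{\Sigma(vv^\dagger)^\#\Sigma}{s-i\omega_0+\tau\gamma/2}\Big]J .
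$$

It satisfies both norm bounds. Its first order coefficient is $\tilde A=Y+Y^\star$, where $Y=vv^\dagger/(\omega+\omega_0)$.

Finite cascades retain the norm bounds and add the coefficients, so the attainable $\tilde A$ form a convex cone. The uniform closure of this cone contains $Y+Y^\star$ also when $v^\dagger Jv=0$. For such $v$ it contains $-(Y+Y^\star)$ as well, since replacing $(v,\omega_0)$ by $(\Sigma v^\#,-\omega_0)$ replaces $Y$ by $-Y^\star$.

A Hermitian form that vanishes whenever $v^\dagger Jv=0$ is a multiple of $J$. Hence the matrices $vv^\dagger$ with $v^\dagger Jv=0$ span, over the reals, all Hermitian matrices whose product with $J$ is traceless. Also, the functions $1/(\omega+\omega_0)$ span a dense subspace of $C[-\Omega,\Omega]$. So real combinations of these $Y$ approximate $A/2$, and the corresponding sums $Y+Y^\star$ approximate $A$. ∎

*Proof of Theorem 2.* We begin with an observation about phases. For a real polynomial $q$ of degree less than $d$, the phase (2) of $D_0+q$ is

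$$
\theta_0(\omega)+\frac{2\operatorname{Im}[q(i\omega)D_0(-i\omega)]}{W(\omega)}+O(\|q\|^2), \tag{5}
$$

where $\|q\|$ is any norm on the coefficients. The numerator is an odd real polynomial of degree less than $2d$, and such polynomials form a space of dimension $d$. If the numerator vanishes, then $q(s)D_0(-s)=q(-s)D_0(s)$. Since $D_0(s)$ and $D_0(-s)$ are coprime, this forces $q=0$. Thus the map from $q$ to the numerator is a linear bijection.

*Step 1: the poles of an approximation.* Take any sequence of $\delta$-approximations $\Gamma$ with $\nu=0$ and $\delta\to0$. Limits in Steps 1–3 refer to this sequence. The $2m$ eigenvalues of $\Phi_0^{-1}\Gamma$ lie within $\delta$ of $1$ on the band. The sum of their principal arguments is continuous, vanishes at $\omega=0$, and equals $\theta_0-\theta$ modulo $2\pi$. Therefore

$$
|\theta-\theta_0|\le2m\arcsin\delta\quad\text{on the band.} \tag{6}
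$$

Both determinants are bounded by one in the right half-plane. By the two-constants theorem, $\det\Gamma\to\det\Phi_0$ locally uniformly there. Hurwitz's theorem then gives a real factorization $D=D_sD_f$, with $D_s$ monic of degree $d$ and $\rho:=\|D_s-D_0\|\to0$.

Call the $\lambda_k$ belonging to $D_s$ slow and the others fast, and write $\theta=\theta_s+\theta_f$ accordingly. By (6), $\theta_f\to0$ uniformly on the band. For a fast $\lambda$, the increment of $\theta_\lambda$ across the band is at most $2\theta_f(\Omega)$. This increment is twice the angle that the segment $[-i\Omega,i\Omega]$ subtends at $\lambda$. Hence the points $z=i\lambda$, for fast $\lambda$, approach

$$
\Lambda=\{z\in\mathbb R:|z|\ge\Omega\}\cup\{\infty\}
$$

uniformly on the Riemann sphere.

*Step 2: a bound on the fast delay.* Fix $0<\Omega'<\Omega$, and let $E'$ and $y_j$ be given by Lemma 3 for $\Omega'$. Define

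$$
\mu(\varphi)=\sum_j\mu_j\varphi(y_j),\qquad \mu_j=\frac{W(y_j)}{\prod_{l\ne j}(y_j-y_l)} .
$$

This is the divided difference of $W\varphi$ of order $2d+1$. It annihilates $p/W$ whenever $\deg p\le2d$, and $\mu(\omega)=1$. Since the $\mu_j$ alternate in sign, Lemma 3 gives $\sum_j|\mu_j|=1/E'$. From (5) and (6),

$$
\mu(\theta_f)\le\frac{2m\arcsin\delta}{E'}+O(\rho^2). \tag{7}
$$

Next, put

$$
h(z)=\frac{W(z)}{\prod_j(z-y_j)},\qquad g(z)=\sum_j\mu_j\log(1-y_j/z).
$$

Since $\sum_j\mu_j=0$, we have $g'=h$ and $\mu(\theta_\lambda)=2\operatorname{Im}g(z)$ for $z=i\lambda$. In the variable $\zeta=-1/z$, the function $g$ is analytic near $\Lambda$ and real for real $\zeta$. Its derivative in $\zeta$ is $z^2h(z)$, which is strictly positive on $\Lambda$. As $\operatorname{Im}\zeta=\operatorname{Re}\lambda/|\lambda|^2$, it follows that

$$
\mu(\theta_\lambda)=(1+o(1))\,2\operatorname{Re}\lambda\,|h(z)|,\qquad |h(z)|\asymp|\lambda|^{-2}, \tag{8}
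$$

uniformly over fast $\lambda$.

For $|\omega|\le\Omega'$ and fast $\lambda$, the ratio $|\lambda+i\omega|/|\lambda|$ is bounded away from zero. So (2), (7) and (8) give $\theta_f'=O(\delta+\rho^2)$ on $[-\Omega',\Omega']$. By (6), the same bound holds there for $\theta_s-\theta_0$. The injectivity of the linear term in (5) now gives $\rho=O(\delta+\rho^2)$. Since $\rho\to0$, we conclude that

$$
\rho=O(\delta),\qquad \sup_{|\omega|\le\Omega'}\theta_f'=O(\delta),\qquad \mu(\theta_f)\le(1+o(1))\frac{2m\delta}{E'}. \tag{9}
$$

*Step 3: the lower bound.* Let $x_l=(y_{2l}+y_{2l+1})/2$ for $0\le l\le d$. Let $\ell(T)$ be the divided difference of $D_0T$ at the points $ix_0,\dots,ix_d$. If $\deg q\le d$, then $\ell(q/D_0)$ is the value of $q/D_0$ at infinity. Since $\Gamma-\Phi_0=O(\delta)$ on the band,

$$
\ell(\Gamma_2)=B_2+O(\delta). \tag{10}
$$

Direct calculation gives, with $z=i\lambda$,

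$$
\Big|\ell\Big(\frac1{s+\lambda}\Big)\Big|^2=\frac{|D_0(iz)|^2}{\prod_l|z-x_l|^2}.
$$

On $\Lambda$ we have $|D_0(iz)|^2=W(z)$ and $(z-x_l)^2\ge(z-y_{2l})(z-y_{2l+1})>0$. By continuity, after multiplying by $|z|^2$, the displayed quantity is at most $(1+o(1))|h(z)|$ for fast $\lambda$.

Expand $\Gamma_2$ by Lemma 2, listing the fast poles first. By (9), every $U_k$ built from fast poles varies by $O(\delta)$ on $[-\Omega',\Omega']$, uniformly in $k$. For a fast index $k$, (8) therefore gives

$$
|\ell(e_k)|^2\le2\operatorname{Re}\lambda_k\Big(\Big|\ell\Big(\frac1{s+\lambda_k}\Big)\Big|+\frac{O(\delta)}{|\lambda_k|}\Big)^2\le(1+o(1))\,\mu(\theta_{\lambda_k}).
$$

For a slow index, $e_k=(q_k/D_s)U$. Here $U$ is the product of all the fast factors, and $q_k$ is a row of polynomials of degree less than $d$. The coefficients of $q_k$ are bounded because $\|q_k/D_s\|_2=1$. Replacing $U$ by $U(0)$ and $D_s$ by $D_0$ changes $\ell(e_k)$ by $O(\delta)$, and $\ell(q_k/D_0)=0$. So each of the at most $d$ slow indices has $\ell(e_k)=O(\delta)$.

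Combining these estimates with (9), (10) and the Cauchy–Schwarz inequality,

$$
(\sigma-O(\delta))^2\le\|\ell(\Gamma_2)\|_*^2\le\|\Gamma_2\|_2^2\sum_k|\ell(e_k)|^2\le(1+o(1))\,\|\Gamma_2\|_2^2\,\frac{2m\delta}{E'} .
$$

Letting $\Omega'\to\Omega$ proves the lower bound.

*Step 4: the upper bounds.* Suppose first that $F_0$ is non-derogatory. Choose $q$ so that the numerator in (5) is the polynomial $p$ of Lemma 3. The quadrature form of $F_0$ is similar, over the reals, to a companion matrix. So there is $F_\tau=F_0+\tau F'$, with real quadrature form, whose characteristic polynomial is $D_0+\tau q$.

Keep the input matrix $G$ of $\Psi$. For small $\tau$, define $\Theta_\tau$ and $H_\tau$ by

$$
F_\tau\Theta_\tau+\Theta_\tau F_\tau^\dagger+GJG^\dagger=0,\qquad H_\tau=-JG^\dagger\Theta_\tau^{-1}.
$$

These are the algebraic conditions for physical realizability with commutation matrix $\Theta_\tau$ [2], [3], and $\Theta_0=J$. Hence $\Psi_\tau=I+H_\tau(sI-F_\tau)^{-1}G$ is stable and physically realizable. It is analytic in $\tau$, and $\Psi_0=\Psi$.

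With $B_\tau$ from Theorem 1, we can write on the band

$$
\Phi_0^{-1}\Psi_\tau B_\tau=I+i\tau A_1(\omega)J+O(\tau^2).
$$

The left side is $J$-unitary, so $A_1$ is Hermitian. It has real quadrature form, so $A_1=A_1^\star$. Taking determinants and using (5) gives $\operatorname{tr}(A_1J)=-\eta$. Lemma 4 thus applies to $A=-\eta J/(2m)-A_1$.

For $\Gamma=\Psi_\tau B_\tau C_\tau$ we obtain

$$
\|\Phi_0^{-1}\Gamma-I\|\le\tau\Big(\frac E{2m}+\epsilon\Big)+O(\tau^2)\quad\text{on the band.}
$$

All three factors have bounded $H^\infty$ norms, and $\|\Psi_\tau-I\|_2$ and $\|C_\tau-I\|_2$ are bounded. So $\|\Gamma-B_\tau\|_2=O(1)$, and $\|\Gamma_2\|_2=\sigma/\sqrt\tau+O(1)$. Take $\tau=\delta/(E/(2m)+2\epsilon)$, let $\delta\to0$, and then let $\epsilon\to0$. This gives $\limsup\delta P_0(\delta)\le\sigma^2E/(2m)$.

For general $F_0$, and for $d=0$, use $\Psi_\tau=\Psi$. The same argument then applies with $\eta(\omega)=\omega$ and with $\Omega$ in place of $E$. ∎

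### C. Approximation with Additional Noises

Let $m_0$ be the number of nonzero $r_j$, and put

$$
L=\log\frac1\delta,\qquad C_*=\frac\Omega{2\pi}\sum_{j=1}^m\big(e^{2r_j}-1\big).
$$

**Theorem 3.** *The following hold as $\delta\to0$.*

1. *$P_\nu(\delta)\ge C_*L-O(\sqrt L)$, uniformly in $\nu$.*
2. *If $\nu\ge m_0$, then $P_\nu(\delta)=C_*L+O(\sqrt L)$. This is achieved by systems whose total flux, including the discarded outputs, is at most $2C_*L+O(\sqrt L)$.*
3. *There are $\delta$-approximations with $\nu=1$, with $O(L)$ oscillators, and with total flux $O(L)$.*

**Remark 2.** The saving is not caused by ignoring the discarded outputs, since the total flux is also logarithmic. The positive delay required by Theorem 1 is still present, but it is carried by the added fields. Unlike the constant in Theorem 2, $C_*$ does not depend on the slow dynamics.

**Remark 3.** The outer function in the lower bound below is Carleman's classical device for recovering an analytic function from part of its boundary values; see [16]. On the band, our construction has the input–output form of the squeezing gate of Filip, Marek and Andersen [13], an all-optical version of which appears in [14]. The new point is a stable finite-dimensional realization of that form which attains the least flux to leading order.

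*Proof of Theorem 3.* We work in quadrature form. Fix an output $j\le m$ and write $r=r_j$. Let $u$ be the row of $\Gamma$ giving its first quadrature. Let $v$ be the row giving its second quadrature, multiplied on the right by $\mathbb J^T$. Then $uv^\dagger=1$ on the imaginary axis, because $\Gamma\mathbb J\Gamma^\sim=\mathbb J$. Also $u(\infty)=v(\infty)$, because $\Gamma(\infty)$ is passive.

A real quadrature form $\left[\begin{smallmatrix}\Gamma_{11}&\Gamma_{12}\\\Gamma_{21}&\Gamma_{22}\end{smallmatrix}\right]$ has $\Gamma_2=\frac12(\Gamma_{11}-\Gamma_{22}+i\Gamma_{12}+i\Gamma_{21})$. So the flux in output $j$ is

$$
P^{(j)}=\tfrac14\|u-v\|_2^2=\frac1{8\pi}\int\big(|u|^2+|v|^2-2\big)\,d\omega . \tag{11}
$$

We also use a standard sum rule. Let $Q$ be bounded and analytic in the right half-plane, with $Q=1-\kappa/s+O(s^{-2})$ at infinity and $\kappa$ real. Then

$$
\frac1{2\pi}\int2\operatorname{Re}(1-Q)\,d\omega=\kappa, \tag{12}
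$$

since $1-Q-\kappa/(s+1)$ lies in $H^1$ and so has integral zero.

*Part 1.* Take

$$
Q(s)=\exp\Big(-\frac{2L}\pi\arctan\frac\Omega s\Big),\qquad \kappa=\frac{2\Omega L}\pi .
$$

Then $\delta\le|Q|\le1$ in the right half-plane. On the imaginary axis, $|Q|=\delta$ inside the band and $|Q|=1$ outside it. Since $uv^\dagger=1$,

$$
|u-Qv|^2=|u|^2+|Q|^2|v|^2-2\operatorname{Re}Q\le|u-v|^2+2\operatorname{Re}(1-Q).
$$

By (11) and (12),

$$
4P^{(j)}\ge\|u-Qv\|_2^2-\kappa. \tag{13}
$$

We may assume that $4P^{(j)}\le e^{2r}\kappa$, since otherwise the bound we seek for output $j$ already holds.

Let $x$ and $\tilde x$ be the entries of $u$ and $v$ in the column of the first quadrature of input $j$. Let $x_0$ be the entry of $\Phi_0$ corresponding to $x$. Then $x_0(\infty)=e^r$, and $x-x_0=O(\delta)$ on the band. Define

$$
y=\frac{x-x_0}Q-\tilde x+e^r,\qquad\text{so that}\qquad x-Q\tilde x=(x_0-e^r)+e^r(1-Q)+Qy. \tag{14}
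$$

The function $y$ is bounded and analytic in the right half-plane. It is analytic at infinity and vanishes there, so $y\in H^2$. On the band, $|y|\le|v|+O(1)$. Since $|v|^2\le|u-v|^2+2$, it follows that

$$
\int_{-\Omega}^\Omega|y|\,d\omega=O\big(\sqrt{1+P^{(j)}}\big)=O(\sqrt L).
$$

Outside the band $|Q|=1$, so

$$
|e^r(1-Q)+Qy|^2=e^{2r}\,2\operatorname{Re}(1-Q)+|y|^2+2e^r\operatorname{Re}[(Q-1)y].
$$

The product $(Q-1)y$ lies in $H^1$ and has integral zero. Its integral outside the band is therefore minus its integral over the band, which is $O(\sqrt L)$. Using (12), we obtain

$$
\frac1{2\pi}\int_{|\omega|>\Omega}|e^r(1-Q)+Qy|^2\,d\omega\ge e^{2r}\kappa-O(\sqrt L).
$$

Since $x_0-e^r$ is a fixed element of $H^2$, (14) gives $\|u-Qv\|_2\ge e^r\sqrt\kappa-O(1)$. By (13),

$$
P^{(j)}\ge\tfrac14(e^{2r}-1)\kappa-O(\sqrt L).
$$

The implied constants depend only on $\Phi_0$ and $\Omega$. Summing over $j$ proves Part 1.

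*Part 2.* We first construct a two-field system for one squeezed channel. Fix an even $k\ge2$ and $0<\alpha<1$. Let $p_a$ be the real monic Hurwitz polynomial with $|p_a(i\omega)|^2=\omega^{2k}+a^{2k}$. This is a Butterworth polynomial, and its coefficient of $s^{k-1}$ is $a/\sin(\pi/2k)$. Put $\beta=\Omega(2/\alpha)^{1/2k}$ and

$$
T=\frac{p_\Omega(s)}{p_\beta(s)},\qquad \hat T=\frac{p_\Omega(-s)}{p_\beta(s)},\qquad b=\frac{p_\beta(-s)}{p_\beta(s)} .
$$

On the imaginary axis, $|b|=1$ and $|\hat T|=|T|\le1$. On the band, $|T|^2\le\alpha$. At infinity,

$$
T^2=1-\frac{\kappa'}s+O(s^{-2}),\qquad \kappa'=\frac{2(\beta-\Omega)}{\sin(\pi/2k)} .
$$

Let $t=e^{-r}$ and $c=\sqrt{1-t^2}$. Consider the system with quadrature form $\operatorname{diag}(\Gamma_q,\Gamma_p)$, where

$$
\Gamma_q=\begin{bmatrix}(1-c^2T^2)/t&c\,bT\\-c\,bT&t\,b^2\end{bmatrix},\qquad
\Gamma_p=\begin{bmatrix}t&c\,\hat T\\-c\,\hat T&(b^2-c^2\hat T^2)/t\end{bmatrix}. \tag{15}
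$$

Both matrices are real rational and stable, and both equal $\left[\begin{smallmatrix}t&c\\-c&t\end{smallmatrix}\right]$ at infinity. We have $\det\Gamma_q=b^2$, $b(-s)=1/b(s)$ and $\hat T(-s)=T(s)/b(s)$. These give $\Gamma_p(-s)^T=\Gamma_q(s)^{-1}$. By Lemma 1, the system is physically realizable. Its determinant $b^4$ has degree $4k$, so a minimal realization has $2k$ oscillators. Its $H^\infty$ norm is bounded independently of $k$ and $\alpha$.

Take the first field as the signal and the second as the noise. Relative to the target $\operatorname{diag}(e^r,e^{-r})$, the two quantities in Definition 2 are

$$
c^2|T|^2\qquad\text{and}\qquad(e^{2r}-1)|T|^2 . \tag{16}
$$

Using $|T|\le1$ and $t^2+c^2=1$, the integrand in (11) satisfies

$$
\frac{|1-c^2T^2|^2}{t^2}+t^2+2c^2|T|^2-2\le(e^{2r}-1)\,2\operatorname{Re}(1-T^2).
$$

By (12), the flux in the signal output is at most

$$
\tfrac14(e^{2r}-1)\kappa'. \tag{17}
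$$

The second output has the same flux. Indeed, the entries in the second rows of (15) have the same moduli as those in the first rows, in a different order.

Now let $\alpha$ be a sufficiently small fixed multiple of $\delta$. For $k\ge L$,

$$
\kappa'=\frac{2\Omega L}\pi+O\Big(1+\frac{L^2}k\Big). \tag{18}
$$

Choose $k\ge L^{3/2}$. Use one system (15), with its own noise, in each squeezed channel, and pass the $m$ signal outputs through $\Psi$. By (16), the result is a $\delta$-approximation of $\Phi_0$. By (17) and (18), the signal flux before $\Psi$ and the discarded flux are each at most $C_*L+O(\sqrt L)$.

Since $\|\Psi-I\|_2<\infty$ and the systems (15) are uniformly bounded, $\Psi$ changes the square root of the signal flux by $O(1)$. Any further noises are left uncoupled. Together with Part 1, this proves Part 2.

*Part 3.* Take $k$ to be the least even integer not less than $L$. Connect the $m_0$ systems (15) in series along one common noise field, with each acting on its own signal channel, and apply $\Psi$ to the signal outputs.

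On the band, each coupling between a signal and the noise is $O(\sqrt\alpha)$, and all other entries are bounded. A path from one signal to another uses two such couplings. Hence $\Phi_0^{-1}X-I=O(\alpha)$ and $Z=O(\sqrt\alpha)$. We again obtain a $\delta$-approximation when $\alpha/\delta$ is a small enough constant.

There are $2km_0+d/2=O(L)$ oscillators. By (17) and (18), each factor has total flux $O(L)$. Block multiplication shows that any series connection satisfies

$$
\|(\Gamma\Gamma')_2\|_2\le\|\Gamma\|_\infty\|\Gamma'_2\|_2+\|\Gamma_2\|_2\|\Gamma'\|_\infty .
$$

The number of factors is fixed and their $H^\infty$ norms are bounded, so the total flux is $O(L)$. ∎

## IV. Illustrative Example

The example of [1] is a cavity with couplings $K_1$ and $K_2$, connected to a fast squeezer with coupling $\gamma$ and squeezing strength $\chi$. For real $\chi$ with $0<\chi<\gamma/2$, the quadratures decouple. Eliminating the squeezer gives $m=1$, $d=2$, and

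$$
e^r=\frac{\gamma+2\chi}{\gamma-2\chi},\qquad \lambda^0_\pm=\frac{K_1+K_2}2-\sqrt{K_1K_2}\,e^{\pm r}.
$$

Take $\chi=\gamma/6$, $K_1=\Omega$ and $K_2=\Omega/25$. Then $e^r=2$, which is about 6 dB of squeezing, and $\sigma=3/4$. The slow poles are $-0.12\,\Omega$ and $-0.42\,\Omega$, so $E\approx0.348\,\Omega$. Theorems 2 and 3 give

$$
P_0(\delta)\sim\frac{9E}{32\,\delta}\approx\frac{0.098\,\Omega}\delta,\qquad P_1(\delta)\sim\frac{3\Omega}{2\pi}\log\frac1\delta .
$$

The difference is already large at moderate accuracy. Consider the static squeezer alone, with $e^r=2$ and $\delta=10^{-3}$. Without additional noises, $|\Gamma_2|\ge\sigma-e^r\delta$ on the band. Integrating (4) over the band and using (6) gives

$$
P_0(\delta)\ge\frac{\Omega(\sigma-e^r\delta)^2}{2\arcsin\delta}>279\,\Omega ,
$$

whatever the number of oscillators.

With one additional noise, use (15) with $k=8$ and $\alpha=\delta/3$. By (16), this system of 16 oscillators is a $\delta$-approximation. It has $\beta\approx1.722\,\Omega$ and $\kappa'\approx7.41\,\Omega$. By (17), its signal flux is below $5.6\,\Omega$ and its total flux is below $11.2\,\Omega$.

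## V. Conclusion

We have found the order of the photon flux needed to reproduce, on a band, a stable singular perturbation approximation with a non-passive static component. On the original fields, stability forces a positive group delay, and reducing that delay costs a flux of order $1/\delta$. One additional vacuum field can carry the delay instead, and the cost then falls to order $\log(1/\delta)$.

The leading constants are exact when $F_0$ is non-derogatory in the first case, and when $\nu\ge m_0$ in the second. For derogatory $F_0$, and for $1\le\nu<m_0$, we have determined the order and a lower bound on the constant, but not its exact value.
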